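# A Short Proof of Threat Elimination: Consumer Disclosure and Data Provision in a Hotelling Marketplace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, and Wang (2026) study a platform that sells a personalized-pricing service to two Hotelling sellers. Consumers either disclose their location at a common, strictly positive privacy cost or shop anonymously. Their main result states that voluntary disclosure removes the sellers' defensive motive for buying the service, and it determines the fees, prices, and parameter regions of provision. We give a shorter, self-contained proof of this result, including all boundary cases. We keep the original timing, provision rule, and equilibrium selection: pricing is symmetric under bilateral access and whenever nobody discloses, and the sellers' preferred equilibrium is played. The proof has three steps. The marginal discloser earns zero surplus, which fixes the disclosure set. One inequality governs every undercutting deviation. One integral gives the revenue effect of disclosure at all valuations.

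*Key words:* personalized pricing; consumer disclosure; data monetization; Hotelling competition

## 1. Introduction

A marketplace that holds customer data can charge a seller for two things: the extra revenue that personalized prices bring, and protection from a rival who would otherwise be the only one informed. When consumers may refuse to be identified, *which of these charges survives, and when is the data service still worth offering?*

Liu, Lu, and Wang (2026), henceforth LLW, answer this question in their Proposition 6. In their model the second charge disappears, and the service is offered on three explicit regions of valuations and privacy costs. Their welfare and policy conclusions build on this result. Most of its proof concerns the subgame in which both sellers hold the data, because disclosure and anonymous prices must be determined together there.

### 1.1. Our Approach and Contributions

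The result is LLW's, and our contribution is a simpler proof. Propositions 2 and 3 below together give all of their Proposition 6. We use none of their lemmas. Three observations replace the case analysis.

First, *the marginal discloser earns nothing*. If she had positive surplus, her seller could raise its anonymous price without losing a customer. This identifies the disclosure set before any price is computed. LLW instead solve for prices given a disclosure set and then solve a two-case fixed-point problem.

Second, *poaching starts at a price equal to the privacy cost $c$*. Whenever the rival's anonymous customers are a tempting target, a seller wins a mass $s$ of them by charging $c-2s$. The resulting no-deviation inequality is immediate for $c\le1$. It replaces LLW's separate existence checks over two ranges of the disclosure threshold and two ranges of parameters.

Third, *the gain from identifying a consumer has the same sign at every location*. The gain is her personalized price minus her marginal revenue as an anonymous buyer. Integrating it gives one formula for the revenue effect, where LLW use six expressions over three valuation ranges.

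The provision regions then follow without solving a quadratic equation. Radicals appear only when we convert our description of the third region into LLW's three-piece form.

### 1.2. Literature Review

**Data sales.** Montes et al. (2019) price data by what a seller would lose against an informed rival. LLW apply this logic to a platform that also earns commissions. Our contracting step is a special case of theirs.

**Personalized pricing.** The prices offered to an identified consumer are those of Thisse and Vives (1988). Rhodes and Zhou (2024) show that personalization helps firms when coverage is low and hurts them when it is high. Our revenue formula is an instance of that pattern. It uses the marginal-revenue accounting of Bulow and Roberts (1989).

**Disclosure and hold-up.** Ali et al. (2023) construct equilibria in which central consumers disclose to both sellers while extreme consumers pool. Chen and Zhang (2026) show that a lone tracking firm cannot commit to compensating consumers for their privacy cost. LLW use this mechanism for exclusive access, and we repeat their argument. Our first observation adapts the hold-up reasoning of Diamond (1971): a price that consumers have not yet seen rises until the marginal buyer has no surplus.

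**Roadmap.** Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The appendix contains the pricing subgames and all proofs.

## 2. Model and the Value of Platform Data

**Market.** Sellers 1 and 2 are located at $0$ and $1$. They have zero costs and charge nonnegative prices. A unit mass of consumers is uniform on $[0,1]$. Consumer $x$ values the two products at $v-x$ and $v-(1-x)$, where $v>0$, and buys at most one unit. The platform keeps a share $\gamma\in[0,1)$ of sales revenue and can run a data service at no cost.

A consumer who opts in reveals $x$ to every subscribing seller and sinks a privacy cost $c>0$. A subscriber charges her a personalized price $p_i(x)$. In all other cases seller $i$ charges its uniform price. Anonymous entry is free, so all consumers enter.

**Sequence of events.**

1. The platform either withholds the service or commits to fees $(F_1,F_{2|AC},F_{2|RE})$. The first seller accepts or rejects $F_1$. The second is then offered $F_{2|AC}$ or $F_{2|RE}$, respectively.
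2. The sellers choose uniform prices simultaneously.
3. Consumers observe who has subscribed and decide whether to opt in. They do not observe the uniform prices but anticipate them correctly.
4. Subscribers observe the uniform prices and make personalized offers. Consumers then purchase.

Thus a deviation in a uniform price does not change who opts in.

**Equilibrium conventions.** These follow LLW. Strategies are pure. Indifferent sellers accept, and indifferent consumers opt in and buy. A tie between products goes to the informed seller if exactly one is informed, and otherwise to the nearer seller (seller 1 at $x=\tfrac12$).

Under bilateral access we consider symmetric equilibria. We select the one with the highest seller revenue, breaking ties toward more disclosure. When nobody discloses, the sellers play the symmetric no-data equilibrium (see Remark 1). The platform provides the service when the opt-in set is nonempty and its incremental profit is nonnegative.

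### 2.1. Seller Adoption and Platform Data Value

Let $R_N$ and $R_B$ be a seller's gross revenue when neither seller subscribes and when both do. With one subscriber, let $R_I$ be its revenue and $R_U$ its rival's. LLW call $G=R_B-R_N$ the *sales-revenue effect* and $T=R_N-R_U$ the *competition-threat effect*.

**Lemma 1 (Adoption without a threat).** *Suppose $R_I=R_U=R_N$. The highest fees at which both sellers subscribe are $F_1=F_{2|AC}=(1-\gamma)G$. At these fees the platform's incremental profit is $2G$.*

### 2.2. Hotelling Notation

Write $[y]_+=\max\{y,0\}$ and
$$
a=1-v+c,\qquad \bar c=\min\{v-\tfrac12,\,1\}.
$$
A monopolist facing only the consumers in $[0,y]$, with $y>0$, earns $z\min\{[v-z]_+,y\}$ at price $z$. Its unique optimal price and its revenue are
$$
m(y)=\max\{v/2,\;v-y\},\qquad M(y)=\int_0^y[v-2x]_+\,dx. \tag{1}
$$
We set $M(0)=0$. The integrand is the marginal revenue from consumer $x$, or zero if she is not served.

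## 3. Product-Market Equilibrium

### 3.1. No Data Collection: Benchmark

**Proposition 1 (Benchmark).** *Without data, the unique symmetric equilibrium has price $p^N=\min\{m(\tfrac12),1\}$ and seller revenue*
$$
R_N=\min\{M(\tfrac12),\tfrac12\}=M(\tfrac12)-\tfrac12[v-\tfrac32]_+ .
$$

### 3.2. Voluntary Disclosure: Fees, Provision, and Prices

The *no-poaching condition* is
$$
s(c-2a-2s)\le a(1-2a)\qquad\text{for all } s \text{ with } 0\le s\le a. \tag{NP}
$$
Define three sets of pairs $(v,c)$ with $c>0$:
$$
\begin{aligned}
\mathcal P_1&=\{\tfrac12<v\le1,\ c\le v-\tfrac12\},\\
\mathcal P_2&=\{v>1,\ c=\bar c\},\\
\mathcal P_3&=\{v>1,\ a<\tfrac12,\ (v-1)a\ge\tfrac14,\ \text{(NP) holds}\}.
\end{aligned}
$$

**Proposition 2 (Equilibrium and threat elimination; LLW, Proposition 6).** *In the model of Section 2, for all $v>0$, $c>0$, and $\gamma\in[0,1)$:*

*(A) If the service is provided, both sellers subscribe and pay $F_1=F_{2|AC}=(1-\gamma)(R_B-R_N)$.*

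*(B) $T=0$. The service is provided if and only if the opt-in set $\Omega$ under bilateral access is nonempty and $G\ge0$. This happens exactly on $\mathcal P_1\cup\mathcal P_2\cup\mathcal P_3$.*

*(C) On $\mathcal P_1\cup\mathcal P_3$, the common uniform price is $p=\max\{v/2,\,2v-c-1\}$ and $\Omega=[1-v+c,\ v-c]\subset(0,1)$. On $\mathcal P_2$, $p=p^N$ and $\Omega=\{\tfrac12\}$. Consumers in $\Omega$ are offered $p_1(x)=[1-2x]_+$ and $p_2(x)=[2x-1]_+$, and both offers are at most $p-c<p$. All other consumers stay anonymous.*

The two regions with a positive mass of disclosure have different origins. Identifying a consumer at $x<\tfrac12$ replaces the monopoly marginal revenue $[v-2x]_+$ by the personalized price $1-2x$. The difference has the sign of $1-v$, which accounts for $\mathcal P_1$. For $v>1$, disclosure can pay only if competition holds benchmark revenue below $M(\tfrac12)$. This requires $v>\tfrac32$ and accounts for $\mathcal P_3$.

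The next result shows that our $\mathcal P_3$ is the region defined by LLW.

**Proposition 3 (Explicit form of $\mathcal P_3$).** *Let*
$$
h_\pm=\frac{v+3\pm\sqrt{-16v^2+40v-8}}{17},\qquad \bar v_1=\frac{3+\sqrt2}{2},\qquad \bar v_2=\frac{5+\sqrt{17}}{4}.
$$
*Then $(v,c)\in\mathcal P_3$ if and only if $\tfrac32<v\le\bar v_2$ and $v-1+\ell\le c\le v-1+h_+$, where*
$$
\ell=\begin{cases}
\frac1{4(v-1)}, & \tfrac32<v\le\bar v_1,\\
v-2, & \bar v_1<v\le\tfrac94,\\
h_-, & \tfrac94<v\le\bar v_2 .
\end{cases}
$$

**Remark 1 (Symmetry when nobody discloses).** LLW's appendix identifies the continuation without disclosure with the symmetric benchmark, and we do the same. The convention matters because the no-data game also has asymmetric equilibria at intermediate valuations (Mérel and Sexton 2010). For example, at $v=\tfrac65$ the prices $(\tfrac45,\tfrac35)$ form an equilibrium in which seller 2 earns $\tfrac9{25}>\tfrac7{20}=R_N$. LLW's general selection rule for exclusive access favors the uninformed seller. If that rule were allowed to range over such equilibria, it would give $T<0$ in this example.

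## 4. Conclusion and Implications

Under the maintained timing and selection, provision depends on two checks. The first is whether personalized prices at the center of the market, together with monopoly prices at its ends, yield at least the benchmark revenue. The second is whether either seller would rather cut its anonymous price below $c$ to reach the opposite end. The second check can fail only when $c>1$. Our argument uses uniform locations, a common positive privacy cost, and uniform prices that are unobserved at the time of consent. It does not address LLW's extensions.

---

# Appendix

## EC.1. Pricing Subgame Equilibria

**Lemma EC.1 (One subscriber).** *If exactly one seller subscribes, nobody opts in. Hence $R_I=R_U=R_N$.*

**Lemma EC.2 (Two subscribers).** *If both sellers subscribe, there are at most two symmetric equilibrium outcomes.*

*(N) An outcome with zero disclosure mass exists if and only if $c\ge\bar c$. It has price $p^N$ and revenue $R_N$. Its opt-in set is $\{\tfrac12\}$ if $c=\bar c$ and is empty if $c>\bar c$.*

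*(S) An outcome with positive disclosure mass exists if and only if $a<\tfrac12$ and (NP) holds. Its opt-in set is $[a_+,1-a_+]$, where $a_+=[a]_+$. Each seller earns*
$$
R_S=M(a_+)+\int_{a_+}^{1/2}(1-2x)\,dx .
$$
*If $a>0$, the uniform price is $m(a)$.*

*In both outcomes, consumers who opt in are offered $[1-2x]_+$ and $[2x-1]_+$. If $c<\bar c$, outcome (S) exists.*

## EC.2. Proofs of Main Results

**Proof of Lemma 1.** A seller that rejects earns $(1-\gamma)R_N$ whatever its rival does. Neither seller will therefore pay more than $(1-\gamma)G$ for bilateral access. At that fee, and with $F_{2|RE}=0$, each seller is indifferent at every decision and accepts. The platform gains $2\gamma G$ in commissions and $2(1-\gamma)G$ in fees. ∎

**Proof of Proposition 1.** Against a rival price $p$, the price $z\ge 0$ earns the positive part of the concave function
$$
\min\{z(v-z),\ z(1+p-z)/2,\ z\}.
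$$
Small positive prices earn positive revenue, so best replies are positive and maximize this function. At $z=p>0$ the third term is slack, and the first two have slopes $v-2p$ and $(1-p)/2$. Hence $p$ is a best reply to itself in exactly three cases:

- $v-p<\tfrac12$ and $p=v/2$, which requires $v<1$;
- $v-p=\tfrac12$ and $v-2p\le0\le(1-p)/2$, which requires $1\le v\le\tfrac32$;
- $v-p>\tfrac12$ and $p=1$, which requires $v>\tfrac32$.

The revenues are $v^2/4$, $(v-\tfrac12)/2$, and $\tfrac12$, in agreement with the stated formula. ∎

**Proof of Proposition 2.** By Lemma EC.1, $T=0$, and a single subscription yields neither data nor extra revenue. Lemma 1 and the provision rule then give (A) and the provision criterion in (B).

It remains to compare the outcomes of Lemma EC.2. Outcome (N) has $G=0$. For outcome (S), equation (1) and Proposition 1 give
$$
R_S-R_N=\int_{a_+}^{1/2}\min\{1-v,\,1-2x\}\,dx+\tfrac12[v-\tfrac32]_+ , \tag{2}
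$$
because $(1-2x)-[v-2x]_+=\min\{1-v,\,1-2x\}$.

*Suppose $v\le1$.* Then (2) is nonnegative, $a>0$, and $c<\bar c$ is equivalent to $a<\tfrac12$. So (S) is the only outcome when $c<\bar c=v-\tfrac12$, and (N) is the only outcome otherwise. The opt-in set is nonempty exactly when $c\le v-\tfrac12$. This gives $\mathcal P_1$.

*Suppose $v>1$.* The integrand in (2) is the constant $1-v$, so
$$
R_S-R_N=(v-1)a_+-\min\{\tfrac{v-1}2,\tfrac14\}.
$$
Since $a_+<\tfrac12$, this is nonnegative if and only if $(v-1)a\ge\tfrac14$. Thus $\mathcal P_3$ is precisely the set where (S) exists and $R_S\ge R_N$. On this set (S) is selected and the service is provided.

Outside $\mathcal P_3$, outcome (S) either does not exist or has $R_S<R_N$. If $c<\bar c$, then (S) is the only outcome, so $G<0$ and the service is withheld. If $c\ge\bar c$, then (N) is selected, and its opt-in set is nonempty only at $c=\bar c$. This gives $\mathcal P_2$. The two regions are disjoint: on $\mathcal P_3$ we have $v-1>\tfrac12>a>0$, so
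$$
c=(v-1)+a>2\sqrt{(v-1)a}\ge1\ge\bar c .
$$
This proves (B).

For (C), we have $a>0$ on $\mathcal P_1\cup\mathcal P_3$. Lemma EC.2 gives $\Omega=[a,1-a]$ and $p=m(a)$, which are the stated formulas. They also cover the boundary $a=\tfrac12$ of $\mathcal P_1$, where $p^N=m(\tfrac12)$. On $\mathcal P_2$ the outcome is (N). Finally, a consumer $x\le\tfrac12$ who opts in buys from seller 1 and could have done so anonymously. Hence $p_1(x)+c\le p$, and $p_2(x)=0\le p_1(x)$. The other half of the market is symmetric. ∎

**Proof of Proposition 3.** The definition of $\mathcal P_3$ forces $v>\tfrac32$ and $0<a<\tfrac12$. For such $v$ and $a$, put $u=c-2a=v-1-a>0$. Condition (NP) says that $s(u-2s)\le a(1-2a)$ on $[0,a]$. Taking $s=a$ shows that it requires $u\le1$.

If $a\le\tfrac14$, then $u\le1$ also suffices, since $s(1-2s)$ increases on $[0,a]$. In this range (NP) is therefore $a\ge v-2$.

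If $a\ge\tfrac14$, the bound $u\le 1$ places the peak $s=u/4$ in $[0,a]$. In this range (NP) is therefore $u^2/8\le a(1-2a)$, that is,
$$
Q(a):=(v-1-a)^2-8a(1-2a)=17a^2-2(v+3)a+(v-1)^2\le0 .
$$
The roots of $Q$ are $h_\pm$, and they are real exactly when $v\le\bar v_2$. The first expression shows that $Q>0$ on $[\tfrac12,\infty)$, so $h_+<\tfrac12$. Also $Q(\tfrac14)=(v-\tfrac54)^2-1$.

For $v\le\tfrac94$ we get $h_-\le\tfrac14\le h_+$, so the two ranges combine into $v-2\le a\le h_+$. For $v>\tfrac94$ the first range is empty. Here $Q(\tfrac14)>0$ and the vertex $(v+3)/17$ exceeds $\tfrac14$, so (NP) holds exactly when $v\le\bar v_2$ and $h_-\le a\le h_+$, with $h_->\tfrac14$.

The remaining constraint is $a\ge1/[4(v-1)]$. This bound is at least $v-2$ exactly when $v\le\bar v_1$, and it is below $\tfrac14$ when $v>\tfrac94$. Substituting $c=v-1+a$ completes the proof. ∎

## EC.3. Proofs of Results in Appendix

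**Proof of Lemma EC.1.** Let seller 1 be the subscriber. Let $b\ge0$ be the surplus that consumer $x$ gets from her better alternative, which is either seller 2's uniform offer or no purchase. Suppose she opts in. If $v-x>b$, seller 1 charges $v-x-b$. Otherwise no nonnegative price gives her more than $b$. Her utility is $b-c$ in both cases, while anonymity gives at least $b$. So nobody opts in, and the benchmark is played. ∎

**Proof of Lemma EC.2.** By symmetry, consider seller 1 and consumers $x\le\tfrac12$.

*Step 1: The disclosure rule.* An identified consumer faces Bertrand competition and keeps purchase surplus $[v-1+x]_+$. If she kept less, a seller not serving her could win her at a positive price. If she kept more, it would come from seller 1, which could raise its price. When this surplus is positive, the prices are $p_2(x)=0$ and $p_1(x)=1-2x$.

Let $p$ be the anticipated uniform price. She opts in if and only if $[v-1+x]_+-c\ge[v-p-x]_+$. Since $c>0$, this is equivalent to $x-a\ge[v-p-x]_+$, that is, to
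$$
x\ge d:=\max\Big\{a,\ \frac{a+v-p}{2}\Big\}. \tag{3}
$$
So $\Omega=[d,1-d]\cap[0,1]$, and every discloser has positive purchase surplus and faces the stated prices. A deviation in the uniform price affects only anonymous sales.

*Step 2: Corner cases.* If $d\ge\tfrac12$, almost everyone is anonymous, so the sellers are in equilibrium exactly when $p=p^N$. The quantity
$$
d-\tfrac12=\max\{c-(v-\tfrac12),\ (c-p^N)/2\}
$$
has the sign of $c-\min\{v-\tfrac12,p^N\}=c-\bar c$. This proves (N).

If $d\le0$, everyone opts in and uniform prices do not affect revenue. By (3), this occurs exactly when $a\le0$ and $p\ge a+v$. This is (S) for $a\le0$, where (NP) holds trivially.

*Step 3: The marginal discloser earns nothing.* Let $0<d<\tfrac12$. If $p<v-d$, each of seller 1's anonymous customers has surplus at least $v-p-d>0$ and prefers seller 1 by at least $1-2d>0$. A small price increase would lose none of them. So in equilibrium $v-p\le d$. Then (3) gives $a\le d\le\max\{a,(a+d)/2\}$, and hence $d=a$.

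Because $p\ge v-a$, seller 2's offer gives every consumer in $[0,a)$ a surplus below $2a-1<0$. Seller 1 is therefore a monopolist on $[0,a)$. At price $p$ it has no other anonymous customers, so $p=m(a)$.

Conversely, if $0<a<\tfrac12$, then $p=m(a)$ gives $d=a$ in (3) and revenue $R_S$. A deviation from this price can be profitable only if it attracts consumers from $(1-a,1]$.

*Step 4: Poaching.* Condition (NP) holds whenever $c\le1$ and $a<\tfrac12$, because
$$
s(c-2a-2s)\le s(1-2a)\le a(1-2a). \tag{4}
$$

If $a\ge v/2$, seller 1's anonymous revenue is $v^2/4$, and no price $z$ earns more than $z[v-z]_+\le v^2/4$. The candidate is an equilibrium. Condition (NP) also holds, since $c=v-1+a\le3a-1<1$.

If $a<v/2$, then $p=v-a=1+c-2a>c$. For $0<s\le a$, the consumer at $1-a+s$ obtains $s$ from seller 2. She obtains $c-s-z$ from seller 1 at price $z$. Prices $z\ge c$ thus attract no such consumer. Prices below $c-2a$ attract all of them and earn less than the price $c-2a$ does.

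The remaining deviations are $z=c-2s\ge0$ with $0\le s\le a$. Such a price sells to a mass $a+s$ and changes revenue by
$$
(c-2s)(a+s)-a(1+c-2a)=s(c-2a-2s)-a(1-2a).
$$
This expression is also negative when $c-2s<0$. Hence the candidate is an equilibrium if and only if (NP) holds, which proves (S).

Finally, $c<\bar c$ means that $a<\tfrac12$ and $c<1$, so (S) exists by (4). ∎
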